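\documentclass{llncs}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\what}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\WMS}{\texttt{WMS}}

\begin{document}

\title{Amplifying Approximate State Representations in Reinforcement Learning at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study reinforcement learning with a model that aggregates the states of an unknown Markov decision process into $S$ cells and is only approximately Markov. The regret bound of Ortner, Maillard and Ryabko for this problem has a term linear in the horizon $T$. We show that a learner who generates longer-memory models from the given one can match the best policy that uses the entire past sequence of cells. With $A$ actions and a transition error $\kappa<1$, the regret is $\tilde O(T^{(d+1)/(d+2)})$, where $d=\log(SA)/\log(1/\kappa)$, however large the true state space is. We prove a lower bound with the same exponent for all $S,A\ge2$ and $0<\kappa<1$. The algorithm also handles countably infinite sets of models.
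\end{abstract}

\section{Introduction}

In the reinforcement learning setting of \cite{maimury}, the states of the underlying Markov decision process (MDP) are hidden, and the learner works with a set of \textit{models} that map histories to finitely many states. If one of the models is Markov, regret of order $\sqrt T$ is achievable \cite{oms,ucbms}. Ortner, Maillard and Ryabko~\cite{omr} dropped this assumption. For a model that is an $\epsilon$-approximation of an MDP with diameter $D$, their bound has an additional term $\epsilon DT$. Linear terms of this kind also appear in later work \cite{dong19,dong22}. In \cite{omr} the term is regarded as unavoidable with the given models, and the algorithmic generation of suitable models is named as the main challenge.

Here we determine how fast a learner can extract everything that an approximate model has to offer. Let the model aggregate the true states into $S$ cells, and let $\kappa$ measure how much the transition probabilities vary within a cell (Definition~\ref{def:err}). We compete with the best policy that sees all past cells and actions. For every $0<\kappa<1$ and $S,A\ge2$, the minimax regret against this policy is, up to constant and logarithmic factors,
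\begin{equation}\label{eq:rate}
T^{\frac{d+1}{d+2}},\qquad\mbox{where}\quad d:=\frac{\log(SA)}{\log(1/\kappa)} .
\end{equation}
At $\kappa=1$ it is linear. Thus all that remains of the term $\epsilon DT$ is the loss that every policy acting on the cells must suffer. This loss is zero if the past cells and actions determine the true state.

The models we generate are windows of recent cells and actions. Such windows are a classical tool for partially observable MDPs (POMDPs), and their error is known to decay geometrically when the posterior forgets its prior \cite{white,kara,demirci}. Learning guarantees have been derived under observability \cite{golowich} and under forgetting conditions that hold along every history \cite{huang,jordan}. In particular, \cite{jordan} bounds the discounted sample complexity with an exponent that depends on the forgetting rate, assuming that all transition and observation probabilities are bounded away from zero. The average reward regret bounds of \cite{xiong,russo} rely on spectral identification or on a known observation model. Closest in spirit to \eqref{eq:rate} is the minimax exponent of Hu and Wager \cite{huwager} for evaluating a single policy off-policy.

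To our knowledge, \eqref{eq:rate} is the first matching pair of regret bounds whose exponent depends on the approximation error. The difficulty in the upper bound is that windows are accurate only on average. Individual windows can be misleading, and their probabilities can be arbitrarily small. The difficulty in the lower bound is that the learner chooses the actions in its window, and so may try to visit only a few of the roughly $(SA)^k$ windows of length $k$.

\subsection{Setting}

At step $t$ the learner knows the history $h_t$ of observations, actions and rewards. It chooses an action $a_t$ from a set $\cA$ of size $A\ge2$, and receives a reward $r_t\in[0,1]$ and a new observation. There are no resets.
\smallskip

\textbf{State representation models.}
A model $\phi$ maps histories to a finite set $\cS_\phi$. As in \cite{omr}, there is an unknown true model $\phi^\circ$ with finite state space $\cS^\circ$. Writing $s_t:=\phi^\circ(h_t)$, this means that given the whole past and $a_t$, the reward has mean $r(s_t,a_t)$ and $s_{t+1}$ has law $p(\cdot|s_t,a_t)$.

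We call $\phi$ an \textit{aggregation} if $\phi=\alpha\circ\phi^\circ$ for a surjection $\alpha:\cS^\circ\to\cS_\phi$. This is the case singled out after Definition~1 of \cite{omr}. We identify each $x\in\cS_\phi$ with the \textit{cell} $\alpha^{-1}(x)$, and write $x_t:=\phi(h_t)$ and $S:=|\cS_\phi|$. A \textit{$\phi$-policy} chooses $a_t$, possibly at random, as a function of $x_1,a_1,\ldots,a_{t-1},x_t$. An aggregation has \textit{diameter at most $D$}, where $D\ge1$, if for each cell there is a $\phi$-policy that reaches it from every true state in at most $D$ expected steps. Nothing is required of the time to reach individual true states.
\smallskip

\textbf{Problem setting.}
The learner is given a horizon $T\ge2$ and a finite or countable set $\Phi$ of arbitrary models. For an aggregation $\phi\in\Phi$, let $\rho^*_\phi$ be the supremum of $\limsup_n\frac1n\E\sum_{t\le n}r_t$ over all $\phi$-policies. Under our assumptions it does not depend on the initial state (Lemma~\ref{lem:span}). The regret is
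\[
\textstyle\Delta(\phi,T):=T\rho^*_\phi-\sum_{t=1}^Tr_t .
\]
With $\rho^*:=\rho^*_{\phi^\circ}$, the regret considered in \cite{omr} equals $T(\rho^*-\rho^*_\phi)+\Delta(\phi,T)$.
\smallskip

\textbf{Overview.}
Section~\ref{sec:prelim} collects properties of aggregations, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:bounds} states the results. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\section{Preliminaries: Aggregations and Windows}\label{sec:prelim}

\textbf{Approximation errors.}
We use two measures of how far an aggregation is from the true model.

\begin{definition}\label{def:err}
For cells $x,y$ and an action $a$, let
\[
\kappa(x,a,y):=\max_{s,s'\in x}\ \sum_{z\in y}\big(p(z|s,a)-p(z|s',a)\big)_+ .
\]
The \emph{cellwise error} and the \emph{$\ell_1$-error} of $\phi$ are
\[
\kappa(\phi):=\max_{x,a}\sum_y\kappa(x,a,y),\qquad
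\eta(\phi):=\max_{x,a}\max_{s,s'\in x}\big\|p(\cdot|s,a)-p(\cdot|s',a)\big\|_1 .
\]
\end{definition}

We omit $\phi$ when it is clear, and set $\theta:=\min\{\kappa,\eta\}$. The cellwise error is the total variation distance with the worst pair of states chosen separately for each target cell. Hence
\[
\eta/2\le\kappa\le S\eta/2 .
\]
The factor $S$ need not appear. For example, if $p(z|s,a)\le(1+\epsilon)p(z|s',a)$ for all $z,a$ and all $s,s'$ in a common cell, then $\kappa\le\epsilon$.

An aggregation is an \textit{$\epsilon$-approximation} in the sense of \cite[Definition~1]{omr} if $\eta<\epsilon/2$ and, for each action, mean rewards within a cell differ by less than $\epsilon$. Our regret bounds need no condition on the rewards. The following relates our quantities to those of \cite{omr}; see Appendix~\ref{app:compare} for the proof.

\begin{proposition}\label{prop:compare}
Let the true MDP have diameter $D^\circ\ge 1$, and let the aggregation $\phi$ be an $\epsilon$-approximation. Then $\rho^*-\rho^*_\phi\le\epsilon(1+D^\circ/4)$. If $\epsilon D^\circ\le2$, then $\phi$ has diameter at most $2D^\circ$.
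\end{proposition}

\textbf{Beliefs and windows.}
A \textit{belief} is a distribution on true states that is supported on a single cell. We identify a state with its point mass and write $\|\cdot\|$ for total variation distance. For a belief $b$, let $r(b,a)$ be the mean reward, $q(y|b,a)$ the probability that the next cell is $y$, and $\tau(b,a,y)$ the law of the next state given that it lies in $y$. If $q(y|b,a)=0$, let $\tau(b,a,y)$ be uniform on $y$.

A \textit{window} of length $k$ is a sequence $w=(x^0,a^0,\ldots,a^{k-1},x^k)$ of cells and actions. For a belief $b$ on $x^0$, successive updates along $w$ give a belief $\tau(b,w)$ on~$x^k$. We write $w\oplus ay$ for the window obtained by appending $a,y$ and deleting $x^0,a^0$. The window at time $t$ is $w_t:=(x_{t-k},a_{t-k},\ldots,x_t)$.

The bound with rate $\eta$ in the next lemma is the filter stability argument of~\cite{mcdonald}, applied within cells. The exact exponent will come from part (a), where the supremum is inside the expectation.

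\begin{lemma}\label{lem:forget}
Let $W$ be the window generated by $k$ steps of any $\phi$-policy from a belief $b$. With $b'$ ranging over the beliefs on the same cell,
\begin{itemize}
\item[(a)] $\E\sup_{b'}\|\tau(b,W)-\tau(b',W)\|\le\kappa^k$,
\item[(b)] $\E\|\tau(b,W)-\tau(b',W)\|\le\theta^k\|b-b'\|$ for each $b'$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b,b'$ be beliefs on $x$, and fix $a$ and $y$. Let $m,m'$ be the restrictions to $y$ of the two next-state distributions, and put $g^+_y:=\sum_z(m(z)-m'(z))_+$ and $g^-_y:=\sum_z(m'(z)-m(z))_+$. We claim that
\begin{equation}\label{eq:onestep}
q(y|b,a)\,\|\tau(b,a,y)-\tau(b',a,y)\|\le\max\{g^+_y,g^-_y\}.
\end{equation}
This is clear if $m'=0$. Otherwise, with $c:=q(y|b,a)/q(y|b',a)$, the left side equals both $\sum_z(m(z)-cm'(z))_+$ and $\sum_z(cm'(z)-m(z))_+$. The first sum is at most $g_y^+$ if $c\ge1$, and the second is at most $g_y^-$ if $c\le1$.

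Now $b-b'$ is $\|b-b'\|$ times an average of differences of two point masses in~$x$. By convexity,
\[
\textstyle g_y^\pm\le\kappa(x,a,y)\|b-b'\|\quad\mbox{and}\quad\sum_y(g_y^++g_y^-)\le\eta\|b-b'\| .
\]
Iterating \eqref{eq:onestep} with the second inequality gives (b) with rate $\eta$. Let $q(w|b)$ be the probability of the cells of $w$ when its actions are played from $b$. Iterating \eqref{eq:onestep} with the first inequality gives
\[
\textstyle q(w|b)\,\|\tau(b,w)-\tau(b',w)\|\le\|b-b'\|\prod_{i<k}\kappa(x^i,a^i,x^{i+1})
\]
for all $w$ and $b'$. Over the windows consistent with a deterministic policy, these products sum to at most $\kappa^k$. This proves (a), and (b) with rate $\kappa$. For a randomized policy, condition on its random seed. \qed
\end{proof}

\textbf{The optimality equation.}
Suppose $\theta<1$ and $\phi$ has diameter at most $D$. Let $j_0$ be the least positive integer with $\theta^{j_0}\le(1-\theta)/2$, and set
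\[
H_\phi:=3(D+j_0)/(1-\theta).
\]
Thus $H_\phi\le6D+12$ if $\theta\le1/2$. The following is proved in Appendix~\ref{app:span}.

\begin{lemma}\label{lem:span}
Under these assumptions $\rho^*_\phi$ does not depend on the initial state, and there is a function $V$ from beliefs to $[0,H_\phi]$ such that for all $b$
\begin{equation}\label{eq:opt}
\textstyle\rho^*_\phi+V(b)=\max_a\big\{r(b,a)+\sum_yq(y|b,a)V(\tau(b,a,y))\big\}.
\end{equation}
\end{lemma}

\section{Algorithm}\label{sec:alg}

Our algorithm, Windowed Model Selection (\WMS), is shown as Algorithm~\ref{alg}. From each given model it generates a family of optimistic learners on windows, and it divides the time among them according to the rewards they collect. Its inputs are a confidence parameter $\delta\in(0,1)$, a budget $B\in[1,T]$, and weights $\omega_\phi>0$ with $\sum_\phi\omega_\phi\le1$.
\smallskip

\textbf{Generated models.}
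Let $K:=\lceil\log_2T\rceil$. A \textit{learner} $i$ is specified by a model $\phi\in\Phi$, a window length $k\in\{1,\ldots,K\}$, two numbers $H,L\in\{1,2,4,\ldots,2^K\}$, and a mode, which is \textit{plain} or \textit{probing}. Its budget is $B_i:=\omega_\phi B$. Only learners with $L+3k\le B_i$ are used, and there are finitely many of them. For a given learner we put
\[
J:=(SA)^{k+1},\qquad\ell:=\log(2^{S+4}kJT/\delta),\qquad\iota:=64k\ell .
\]
Here $J$ is the number of window-action pairs.
\smallskip

\textbf{Runs and samples.}
A learner acts in \textit{runs}. A run begins with $k$ \textit{warm-up} steps, in which a fixed action is played, and continues with at most $L$ \textit{greedy} steps. A plain learner records $(w_t,a_t,r_t,x_{t+1})$ as a sample at each greedy step.

A probing learner instead tosses a coin before each warm-up or greedy step. With probability $1/L$ it replaces the rest of the run by a \textit{probe}, which consists of $k+1$ independent uniformly random actions. It records only the last step of each probe. Probing learners are needed only for our bounds in terms of $\eta$.

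Let $N(w,a)$ be the number of samples of $(w,a)$ from the learner's previous runs. Let $\what r(w,a)$ and $\what q(\cdot|w,a)$ be the corresponding empirical mean reward and distribution of the next cell, and set
\[
c(w,a):=\min\big\{1,\sqrt{\iota/N(w,a)}\big\}.
\]
If $N(w,a)=0$, take $c=1$, $\what r=0$ and $\what q$ uniform. These quantities are not updated during a run.
\smallskip

\textbf{Optimistic planning.}
For a function $u$ on windows, define
\begin{equation}\label{eq:T}
\textstyle(\cT u)(w):=\max_a\big\{\what r(w,a)+3Hc(w,a)+\sum_y\what q(y|w,a)\,u(w\oplus ay)\big\}.
\end{equation}
Let $\bar w$ be the window at the end of the warm-up. The learner finds $u$ and $\rho$ with
\begin{equation}\label{eq:fix}
\rho=(\cT u)(\bar w),\qquad u=\max\big\{-H,\min\{H,\cT u-\rho\}\big\}.
\end{equation}
A solution exists by Brouwer's fixed point theorem, and we take the one with lexicographically least $u$. Note that $u(\bar w)=0$. In a greedy step the learner plays a maximizer in \eqref{eq:T} for $w=w_t$.

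Limiting the span of optimistic values goes back to \cite{regal,scal}. Here we truncate on both sides and normalize at a freshly sampled window, because the largest and the smallest value may both belong to misleading windows.
\smallskip

\textbf{Termination of runs.}
A run ends after $L$ greedy steps, after a probe, or as soon as a greedy step leads to a window with $u=-H$. The last event is called an \textit{alarm}. As in \texttt{UCRL2} \cite{jaorau}, a plain run also ends when it has collected $\max\{1,N(w,a)\}$ samples of some pair $(w,a)$. Every run has at most $3k$ steps that are not greedy.
\smallskip

\textbf{Selection of a learner.}
Let $R_i$ and $n_i$ be the total reward and the number of steps of learner $i$ so far. The next run goes to a learner with the largest \textit{index} $(R_i+B_i)/n_i$, which is $\infty$ if $n_i=0$. This is a simple form of regret balancing \cite{balancing}, and it takes the place of the reward test of \cite{oms,omr}.

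\begin{algorithm}[t]
\caption{Windowed Model Selection (\WMS)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE models $\Phi$, weights $(\omega_\phi)$, horizon $T$, budget $B$, confidence $\delta$
\STATE Set $R_i:=0$ and $n_i:=0$ for all learners $i$.
\WHILE{fewer than $T$ steps have been taken}
\STATE Start a run of a learner $i=(\phi,k,H,L,\mbox{mode})$ that maximizes $(R_i+B_i)/n_i$.
\STATE If $i$ is probing, then before each step below, with probability $1/L$ perform a probe instead and end the run.
\STATE Play a fixed action $k$ times, and solve \eqref{eq:fix} for the resulting window $\bar w$.
\FOR{$L$ steps}
\STATE Play a maximizer in \eqref{eq:T} for the current window.
\STATE End the run on an alarm, or if $i$ is plain and a sample count has doubled.
\ENDFOR
\STATE When the run has ended, update $R_i$, $n_i$ and the estimates of $i$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds}\label{sec:bounds}

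In this section $\tilde O$ hides a numerical constant and a fixed power of $\log(SAT/\delta)$.

\begin{theorem}\label{thm:upper}
Let $\phi\in\Phi$ be an aggregation with $S$ cells, finite diameter and $\theta<1$. Let $k\ge1$ and $0<\zeta\le1$.
\begin{itemize}
\item[(i)] If $\kappa^k\le\zeta$, then with probability at least $1-\delta$ the regret of \WMS\ satisfies
\[
\Delta(\phi,T)\le\tilde O\Big(B+H_\phi\,\zeta\,T+\frac{H_\phi^2\,S\,(SA)^{k+1}}{\omega_\phi B}\,T\Big).
\]
\item[(ii)] If $\eta^k\le\zeta$, the same holds with the last term multiplied by $A^{k+1}/\zeta$.
\end{itemize}
\end{theorem}

The algorithm does not know $k$, $\zeta$, the errors or the diameter, so we may optimize the bound. Let $d$ be as in \eqref{eq:rate}, and let $d':=\log(SA^2)/\log(1/\eta)$. Each is taken to be $0$ when the respective error is $0$.

\begin{corollary}\label{cor:upper}
With probability at least $1-\delta$, the regret $\Delta(\phi,T)$ is at most
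\begin{align}
&\tilde O\big(B+H_\phi^2S^3A^2\,T\,(\omega_\phi B)^{-1/(d+1)}\big)&&\mbox{if }\kappa<1,\label{eq:cor1}\\
&\tilde O\big(B+H_\phi^2S^3A^4\,T\,(\omega_\phi B)^{-1/(d'+2)}\big)&&\mbox{if }\eta<1.\label{eq:cor2}
\end{align}
\end{corollary}

\begin{proof}
It suffices to prove the smaller of the applicable bounds, and we may assume $\omega_\phi B\ge1$. For \eqref{eq:cor1}, take $\zeta=(\omega_\phi B)^{-1/(d+1)}$ and the least $k\ge1$ with $\kappa^k\le\zeta$, so that $(SA)^{k-1}\le\zeta^{-d}$. For \eqref{eq:cor2}, take $\zeta=(\omega_\phi B)^{-1/(d'+2)}$ and the least $k\ge1$ with $\eta^k\le\zeta$, so that $(SA^2)^{k-1}\le\zeta^{-d'}$. \qed
\end{proof}

For $|\Phi|\le T$ and uniform weights, the choice $B=|\Phi|^{1/(d+2)}T^{(d+1)/(d+2)}$ in \eqref{eq:cor1} gives regret $\tilde O(H_\phi^2S^3A^2B)$. The exponent of $T$ cannot be improved, even for a single model that supports an optimal policy of the true MDP.

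\begin{theorem}\label{thm:lower}
Fix $S,A\ge2$ and $0<\kappa<1$, let $d$ be as in \eqref{eq:rate}, and let $T$ be sufficiently large. For every algorithm there is an environment with a communicating true MDP and a set $\Phi=\{\phi\}$ with the following properties. The model $\phi$ is an aggregation with $S$ cells, diameter at most $S$, $\kappa(\phi)\le\kappa$, $\eta(\phi)\le2\kappa$ and $\rho^*_\phi=\rho^*$, and
\[
\E\,\Delta(\phi,T)\ \ge\ \frac{\kappa}{1024\,S\log^6T}\;T^{\frac{d+1}{d+2}} .
\]
\end{theorem}

Taking $\delta=1/T$ in the upper bound gives the main result.

\begin{corollary}\label{cor:minimax}
Fix $S,A\ge2$, $D\ge S$ and $0<\kappa<1$. Given one aggregation with $S$ cells, diameter at most $D$ and cellwise error at most $\kappa$, the minimax expected regret is $T^{(d+1)/(d+2)}$, up to powers of $\log T$ and factors independent of $T$.
\end{corollary}

The optimal budget depends on $\kappa$. The choice $B=\sqrt T$ needs no such knowledge. It gives the exponent $(2d+1)/(2d+2)$ for every $\kappa<1$, and in particular the exponent $1/2$ for $\kappa=0$. As in continuum-armed bandits \cite{locatelli,hadiji}, adaptation has a price. The following is proved in Appendix~\ref{app:adapt}.

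\begin{proposition}\label{prop:adapt}
Fix $S\ge1$, $A\ge2$ and $0<\kappa<1$, and let $d_0:=\log A/\log(1/\kappa)$. Consider aggregations with $S$ cells and diameter at most $S$. If an algorithm has worst-case expected regret at most $T^{1/2+o(1)}$ for $\kappa(\phi)=0$, then its worst-case expected regret for $\kappa(\phi)\le\kappa$ is at least $T^{(2d_0+1)/(2d_0+2)-o(1)}$.
\end{proposition}

For $A>S$ we have $2d_0>d$, so in this case no algorithm attains the minimax exponent for all $\kappa$ at once.
\smallskip

\textbf{Discussion.}
For aggregations that are $\epsilon$-approximations in the sense of \cite{omr}, \eqref{eq:cor2} with $B=\sqrt T$ gives an exponent below $1$ whenever $\epsilon\le2$. If $\epsilon<4/S$, then \eqref{eq:cor1} applies with $\kappa\le S\epsilon/4$. Conversely, the models constructed for Theorem~\ref{thm:lower} with $\kappa=\epsilon/5$ are $\epsilon$-approximations for large $T$. Hence, as $\epsilon\to0$ with $S,A\ge 2$ fixed, the minimax exponent for this class is
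\[
\frac12+(1+o(1))\,\frac{\log(SA)}{4\log(1/\epsilon)} .
\]
For fixed $\epsilon$ our upper and lower exponents for this class differ. We obtain the exact exponent only in terms of the cellwise error.

The condition $\kappa<1$ is sharp, by the usual combination lock argument (cf.\ \cite{lock}). Draw cells uniformly and keep the last $k$ cells and actions in the true state. Pay $\epsilon/2$ when these actions form a cyclic shift of a random secret word, and pay $0$ otherwise. Here $\kappa=1$. A learner sees a reward within $T$ steps with probability at most $TkA^{-k}$, so its expected regret is at least $\epsilon T/4$ for large $k$. The process of cells is exactly Markov in this example. Thus the weaker notion of approximation in \cite[Definition~2]{omr}, which compares only transitions into cells, does not admit a sublinear bound.

Since \WMS\ uses only cells and rewards, Theorem~\ref{thm:upper} also applies to finite POMDPs, viewed as aggregations of state-observation pairs. It covers countable sets of approximate models as well, whereas \cite{iblb} treats countable sets that contain a Markov model.

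The true state space and the true diameter in Theorem~\ref{thm:lower} grow with $T$. Corollary~\ref{cor:minimax} therefore concerns guarantees that are uniform in the true MDP. Models that are not aggregations may belong to $\Phi$, but we prove no bound relative to them. We have not optimized the factors in $S$, $A$ and $D$, and we make no claim about running time.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first analyze a single learner with model $\phi$ and parameters $k,H,L$. Section~\ref{sub:conf} gives confidence intervals, Section~\ref{sub:optimism} shows that most runs are optimistic, and Section~\ref{sub:single} bounds the learner's loss. Section~\ref{sub:regret} then deals with the selection rule.

Let $\lambda:=\kappa$ if the learner is plain, and $\lambda:=\eta$ if it is probing. Until Section~\ref{sub:regret} we assume
\begin{equation}\label{eq:cond}
H\ge\max\{2H_\phi,6k\}\qquad\mbox{and}\qquad162\,kL\lambda^k\le1 .
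\end{equation}
We let \WMS\ complete its last run, so that there are at most $T$ runs and $2T$ steps. Let $\cF_t$ be generated by $h_t$ and all coins tossed before step $t$.

\subsection{Error Bounds for Windows}\label{sub:conf}

For a greedy step $t$ of the learner, set $b_t:=\tau(s_{t-k},w_t)$. The steps $t-k,\ldots,t$ belong to one run. The decisions taken in these steps, including whether to stop, depend only on $\cF_{t-k}$, the learner's coins and the cells visited. In particular, they do not depend on the rewards received in between. Therefore:
\begin{itemize}
\item[($*$)] Given $\cF_{t-k}$, the learner's coins, and the event that $t$ is a greedy step with window $w_t$, the state $s_t$ has law $b_t$.
\end{itemize}

To each run we attach an error function $e(b,w)$, where $w$ is a window with first cell $x^0$ and $b$ is a belief on its last cell:
\[
e(b,w):=\begin{cases}\sup_{b'}\|b-\tau(b',w)\|&\mbox{for a plain learner,}\\
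\|b-\tau(\mu_{x^0},w)\|&\mbox{for a probing learner.}\end{cases}
\]
Here $b'$ ranges over the beliefs on $x^0$. The belief $\mu_x$ is the empirical distribution of the true states in $x$ from which the learner's earlier probes started, and is uniform if there were none. The function $e$ is determined at the start of the run. By Lemma~\ref{lem:forget}, the window $W$ generated by any $\phi$-policy from any belief $b$ satisfies
\begin{equation}\label{eq:F}
\E\,e(\tau(b,W),W)\le\lambda^k .
\end{equation}

The two modes differ because a plain learner's samples of different windows may come from differently distributed starting states. Probing makes this distribution the same for all windows with a given first cell. The next lemma is proved in Appendix~\ref{app:conf}.

\begin{lemma}\label{lem:conf}
With probability at least $1-3\delta/4$, in every run of the learner, for all $w$, $a$ and all beliefs $b$ on the last cell of $w$,
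\begin{equation}\label{eq:conf}
\max\big\{|\what r(w,a)-r(b,a)|,\ \|\what q(\cdot|w,a)-q(\cdot|b,a)\|\big\}\le c(w,a)+e(b,w).
\end{equation}
\end{lemma}

We use two standard martingale bounds, both for this lemma and below.

\begin{lemma}\label{lem:tail}
(a) Let $Z_1,Z_2,\ldots\in[0,1]$ be adapted, with conditional means $\bar Z_j$, and let $0<\nu\le1$. With probability at least $1-2e^{-\ell}$, for all $m$,
\[
\textstyle\big|\sum_{j\le m}(Z_j-\bar Z_j)\big|\le\nu\sum_{j\le m}\bar Z_j+\ell/\nu .
\]
In particular, $\nu=1$ gives $\sum Z_j\le2\sum\bar Z_j+\ell$, and $\nu=\frac12$ gives $\sum\bar Z_j\le2\sum Z_j+4\ell$.

(b) For $k<t\le2T$, let $I_t\in\{0,1\}$ and $Y_t=I_tY_t$ be $\cF_{t+1}$-measurable, with $\E[\exp(\nu Y_t-\nu^2I_t/8)\,|\,\cF_{t-k}]\le1$ for all $\nu>0$. With probability at least $1-4kTe^{-\ell}$, all partial sums satisfy $\sum_tY_t\le\sqrt{k\ell\sum_tI_t}$.
\end{lemma}

\begin{proof}
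For $|\nu|\le1$ we have $e^{\nu Z_j}\le1+(\nu+\nu^2)Z_j$. So $\exp\sum_j(\nu Z_j-(\nu+\nu^2)\bar Z_j)$ is a supermartingale, and (a) follows from the maximal inequality for $\nu$ and $-\nu$.

For (b), restrict $t$ to one residue class modulo $k+1$. Then $\exp\sum_t(\nu Y_t-\nu^2I_t/8)$ is a supermartingale. Taking $\nu=\sqrt{8\ell/n}$ shows that, except with probability $e^{-\ell}$, we have $\sum_t Y_t\le\sqrt{\ell n/2}$ whenever $\sum_t I_t=n$. Take a union bound over $n\le2T$ and over the classes, and add up the classes using Cauchy--Schwarz. \qed
\end{proof}

\subsection{Most Runs Are Optimistic}\label{sub:optimism}

Consider a run that starts at time $t_0$ and completes its warm-up. For the analysis, define a fictitious continuation. It starts from $\wt w_0:=\bar w$ and $\wt b_0:=\tau(s_{t_0},\bar w)$. In step $j$ it takes an action $a$ that is maximizing in \eqref{eq:opt} for $\wt b_j$, draws $y\sim q(\cdot|\wt b_j,a)$, and sets $\wt b_{j+1}:=\tau(\wt b_j,a,y)$ and $\wt w_{j+1}:=\wt w_j\oplus ay$. Write $\wt\E$ for expectation over this continuation, and $\wt e_j:=e(\wt b_j,\wt w_j)$.

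Call the run \textit{bad} if $\wt\E\sum_{j<k}\wt e_j>1/12$. All other runs, including those that do not complete the warm-up, are \textit{good}.

\begin{lemma}\label{lem:optimism}
Given $\cF_{t_0}$, the run is bad with probability at most $12k\lambda^k$. If a good run completes its warm-up and \eqref{eq:conf} holds, then $\rho\ge\rho^*_\phi-3H\lambda^k$.
\end{lemma}

\begin{proof}
The warm-up followed by the continuation is a trajectory of a $\phi$-policy from $s_{t_0}$. So by \eqref{eq:F} each $\wt e_j$ has expectation at most $\lambda^k$, when we also average over the warm-up. The first claim follows from Markov's inequality. An interruption by a probe only lowers the probability.

For the second claim, let $\sigma$ be the first $j$ with $u(\wt w_j)=H$, and put $U_j:=u(\wt w_j)-V(\wt b_j)$. For $j<\sigma$, \eqref{eq:fix} gives $\rho+u(\wt w_j)\ge(\cT u)(\wt w_j)$. Since $u$ has span at most $2H$, \eqref{eq:conf} then shows that the continuation's action $a$ satisfies
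\[
\textstyle\rho+u(\wt w_j)\ge r(\wt b_j,a)+\sum_yq(y|\wt b_j,a)\,u(\wt w_j\oplus ay)-3H\wt e_j .
\]
Subtracting \eqref{eq:opt}, the conditional mean of $U_{j+1}-U_j$ is at most $\rho-\rho^*_\phi+3H\wt e_j$.

Let $\sigma_n:=\min\{\sigma,n\}$. For $j\ge k$, the event $j<\sigma_n$ implies $j-k<\sigma_n$, and the latter is decided at step $j-k$. Applying \eqref{eq:F} from that step gives
\[
\textstyle\wt\E\sum_{j<\sigma_n}\wt e_j\le\frac1{12}+\lambda^k\,\wt\E\sigma_n .
\]
With $g:=\rho^*_\phi-3H\lambda^k-\rho$ we obtain $\wt\E U_{\sigma_n}-U_0\le H/4-g\,\wt\E\sigma_n$. Suppose $g>0$. As $U_j$ is bounded, $\sigma$ has finite mean, and letting $n\to\infty$ gives $\wt\E U_\sigma-U_0\le H/4$. But $u(\wt w_0)=0$ and $u(\wt w_\sigma)=H$, so $U_\sigma-U_0\ge H-H_\phi\ge H/2$, a contradiction. \qed
\end{proof}

\subsection{The Loss of a Single Learner}\label{sub:single}

Let $G:=J$ for a plain learner, and $G:=KLA^{k+1}J$ for a probing learner.

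\begin{lemma}\label{lem:single}
There is a numerical constant $C\ge1$ such that, under \eqref{eq:cond}, the following holds with probability at least $1-\delta$. After each of the learner's runs, its total reward $R$ and its number of steps $n$ satisfy
\[
n\rho^*_\phi-R\le CH\big(n/L+L\iota+\sqrt{G\iota n}\big).
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:conf}, one application of Lemma~\ref{lem:tail}(b), and at most four applications of Lemma~\ref{lem:tail}(a). Their failure probabilities sum to at most $3\delta/4+(4kT+8)e^{-\ell}\le\delta$.
\smallskip

\textbf{Decomposition.}
At a greedy step $t$, write $c_t:=c(w_t,a_t)$, $e_t:=e(b_t,w_t)$ and
\[
\textstyle X_t:=r(b_t,a_t)+\sum_yq(y|b_t,a_t)\,u(w_t\oplus a_ty)-r_t-u(w_{t+1}).
\]
No alarm has occurred before this step, so $u(w_t)>-H$. By \eqref{eq:fix} and \eqref{eq:conf},
\begin{equation}\label{eq:step}
\rho+u(w_t)\le(\cT u)(w_t)\le r_t+u(w_{t+1})+X_t+6Hc_t+3He_t .
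\end{equation}
Let $Z:=1$ for a bad run. For a good run let $Z:=\frac1L\sum_te_t$, where the sum is over its greedy steps. The \textit{loss} of a run is the sum of $\rho^*_\phi-r_t$ over all its steps. We claim that it is at most
\begin{equation}\label{eq:run}
\textstyle3k+3HL\lambda^k+3HLZ\pm H+\sum_t(X_t+6Hc_t).
\end{equation}
The sign is negative if the run ends with an alarm, and the last sum, over greedy steps, is included only for good runs. For a good run, \eqref{eq:run} follows by summing \eqref{eq:step} and using Lemma~\ref{lem:optimism}. Indeed, $u$ starts at $0$, and it ends at $-H$ after an alarm and at most at $H$ otherwise. A bad run loses at most $3k+L\le3k+3HL-H$.
\smallskip

\textbf{The approximation error.}
We have $Z\in[0,1]$. By Lemma~\ref{lem:optimism}, and by \eqref{eq:F} applied at time $t-k$ for each of the $L$ possible greedy steps $t$, the conditional mean of $Z$ at the start of a run is at most $13k\lambda^k$. By Lemma~\ref{lem:tail}(a), the sum of $Z$ over the first $m$ runs is at most $26k\lambda^km+\ell$. Let $m_1$ of these runs end without an alarm. Summing \eqref{eq:run} gives
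\begin{align}
n\rho^*_\phi-R\le{}&m\big(3k+81HkL\lambda^k-H\big)+2Hm_1+3HL\ell\nonumber\\
&\textstyle+\sum_tX_t+6H\sum_tc_t .\label{eq:total}
\end{align}
The first term is at most $0$ by \eqref{eq:cond}. So we need no bound on the number of alarms.
\smallskip

\textbf{The noise.}
Under the conditioning in ($*$), the function $u$ and the action $a_t$ are determined, and so is whether the run is good. Moreover, $X_t$ has mean zero and lies in an interval of length $3H$. By Hoeffding's lemma, Lemma~\ref{lem:tail}(b) applies to $X_t/(3H)$ on the greedy steps of good runs. Hence $\sum_tX_t\le3H\sqrt{\iota n}$.
\smallskip

\textbf{Plain learners.}
At most $n/L$ runs have $L$ greedy steps. A pair with $N\ge1$ samples in total ends at most $1+\log_2N\le2\sqrt N$ runs by doubling. Thus $m_1\le n/L+2\sqrt{Jn}$. The $j$-th sample of a pair has $c_t\le\sqrt{2\iota/j}$, so that $\sum_tc_t\le3\sqrt{J\iota n}$.
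\smallskip

\textbf{Probing learners.}
By Lemma~\ref{lem:tail}(a) applied to the coins, there are at most $2n/L+\ell$ probes. Thus $m_1\le3n/L+\ell$. For a run, let $Z':=\frac1L\sum_tc_t^2$, summed over its greedy steps. Let $Z''$ be the value of $c^2$ at the pair sampled by its probe, or $0$ if it has no probe.

Consider a time $t$ at which the learner is about to toss its coin, and a pair $(w,a)$ such that $w$ starts with $x_t$. Given $\cF_t$, the probability that $t+k$ is a greedy step of this run with pair $(w,a)$ is at most $q(w|s_t)$. The probability that a probe starts at $t$ and samples $(w,a)$ is exactly $q(w|s_t)/(LA^{k+1})$. Multiplying by $c(w,a)^2$ and summing over $t,w,a$ shows that the conditional means at the start of the run satisfy $\bar Z'\le A^{k+1}\bar Z''$.

The $j$-th sample of a pair has $c^2\le2\iota/j$, so the sum of $Z''$ over all runs is at most $2\iota J(1+\log T)\le4K\iota J$. Two applications of Lemma~\ref{lem:tail}(a) now give
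\[
\textstyle\sum_tc_t^2\le L\big(2A^{k+1}(8K\iota J+4\ell)+\ell\big)\le25\,G\iota ,
\]
and therefore $\sum_tc_t\le5\sqrt{G\iota n}$.

In both modes, inserting these bounds into \eqref{eq:total} proves the lemma. \qed
\end{proof}

\subsection{Bounding the Regret}\label{sub:regret}

Let $k$ and $\zeta$ be as in the theorem, and put $B_\phi:=\omega_\phi B$. Take the plain mode for~(i) and the probing mode for (ii). Let $H$ be the least power of two with $H\ge\max\{2H_\phi,6k\}$, and let $L$ be the largest power of two with
\[
L\le\min\Big\{\frac1{162k\zeta},\ \frac{B_\phi}{2CH\iota}\Big\}.
\]
If $k>K$, then $(SA)^{k+1}\ge T\ge B_\phi$ and the claimed bound is trivial. Otherwise $H=\tilde O(H_\phi)$ and $\iota=\tilde O(S)$. The bound is then also trivial if $H>2^K$ or $L<1$. In the remaining case, these parameters define one of the learners of \WMS, and it satisfies \eqref{eq:cond}.

We have $CHL\iota\le B_\phi/2$ and $CH\sqrt{G\iota n}\le B_\phi/2+C^2H^2G\iota n/B_\phi$. So on the event of Lemma~\ref{lem:single}, the index of this learner is always at least
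\[
\bar\rho:=\rho^*_\phi-\frac{CH}{L}-\frac{C^2H^2G\iota}{B_\phi}.
\]
Consequently, every learner $i$ satisfies $R_i\ge n_i\bar\rho-B_i$ when it is selected for the last time. Its last run has at most $B_i$ steps, and $\bar\rho\le1$. There are at most $2K(K+1)^2$ learners for each model, so
\[
\sum_{t\le T}r_t\ \ge\ T\bar\rho-2\sum_iB_i\ \ge\ T\bar\rho-4K(K+1)^2B .
\]
Finally, $1/L\le324k\zeta+4CH\iota/B_\phi$. We have $G=J$ in case (i), and $G\le KA^{k+1}J/\zeta$ in case (ii). Inserting these into $\bar\rho$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

In the environments below, a known rule asks the learner to add the current cell to the action it took $k$ steps earlier. Obeying the rule spreads the learner's windows almost uniformly, and disobeying it is penalized. In some windows the rule is replaced by an unknown bit. There are too many such bits to learn in $T$ steps.
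\smallskip

\textbf{Parameters.}
Let $k$ be the least integer with $(SA/\kappa^2)^k\ge T$. Put $n:=(k+1)^2$ and $\beta:=1/(4n)$, and let $m$ be the least integer with $S^m\ge2n$. The cells are $0,\ldots,S-1$, and the actions are the residues modulo $A$. Since $S\ge2$,
\[
\varrho:=\max_{0<j<A}\Big|\frac1S\sum_{x=0}^{S-1}e^{2\pi\mathrm{i}jx/A}\Big|<1 .
\]
We take $T$ so large that
\[
m\le k,\qquad128S\le n\le T,\qquad(1+A\varrho^k)^k\le2,\qquad k+1\le\log T .
\]

\textbf{Transitions.}
The true states are the windows of lengths $0,\ldots,k$, and $\alpha$ returns the last cell. The initial state is a uniformly random window of length $0$. After action $a$, a new cell $y$ is drawn uniformly and an independent \textit{memory coin} is tossed. With probability $\kappa$ it shows ``keep''. Then $a,y$ are appended to the state, and the oldest cell and action are deleted if the length exceeds $k$. Otherwise the new state is $(y)$.

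This MDP is communicating. Each $\kappa(x,a,y)$ is at most $\kappa/S$, so $\kappa(\phi)\le\kappa$ and $\eta(\phi)\le2\kappa$. The diameter of $\phi$ is at most $S$. Let $F_t$ indicate that $t>k$ and the last $k$ memory coins showed ``keep''. Then $F_t=1$ exactly when $s_t$ has length $k$, in which case $s_t=w_t$.

To make the true state a function of the history, let each observation consist of the cell and of the memory coin added modulo $2$ to a key bit. The sequence of key bits is part of the environment, and we draw it uniformly at random. The observed bits are then independent of the cells and the memory coins, and can be regarded as part of the algorithm's random seed. The model $\phi$ reads the cell from the last observation.
\smallskip

\textbf{Rewards.}
Call a window $w=(x^0,a^0,\ldots,x^k)$ a \textit{query} if its last $m$ cells are~$0$. For each query draw an independent uniform bit $\xi_w$, and define
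\[
f(w):=\begin{cases}\xi_w&\mbox{if $w$ is a query,}\\ a^0+x^k\bmod A&\mbox{otherwise.}\end{cases}
\]
Rewards are Bernoulli. The mean is $\frac12-\beta$ if the state is a window $w$ of length $k$ and the action differs from $f(w)$. In all other cases it is $\frac12$. Playing $f(w_t)$ is a $\phi$-policy, so $\rho^*_\phi=\rho^*=\frac12$. Call $t>k$ a \textit{mistake} if $a_t\ne f(w_t)$. Then
\begin{equation}\label{eq:lbreg}
\textstyle\E\,\Delta(\phi,T)=\beta\,\E\sum_{t\le T}F_t\,\mathbf 1\{t\mbox{ is a mistake}\}.
\end{equation}
It suffices to bound this on average over $\xi$ and the key.
\smallskip

\textbf{Few bits are learned.}
Condition on $\xi$, the seed, the cells up to time $t$, and all memory coins before the last $k$. The last $k$ coins affect at most $k$ factors in the likelihood of $r_1,\ldots,r_{t-1}$, and each factor lies in $[\frac12-\beta,\frac12+\beta]$. Since $\beta\le1/(16k)$, Bayes' formula gives
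\begin{equation}\label{eq:post}
\P(F_t=1\mid\xi,\mbox{seed},x_1,\ldots,x_t,r_1,\ldots,r_{t-1})\le\Big(\frac{1+2\beta}{1-2\beta}\Big)^k\kappa^k\le2\kappa^k .
\end{equation}
So under the conditioning in \eqref{eq:post}, the mean of $r_t$ is within $2\beta\kappa^k$ of $\frac12$. Its Kullback--Leibler divergence from a fair coin is at most $16\beta^2\kappa^{2k}=\kappa^{2k}/n^2$.

Divide time into blocks of length $n$, and fix a block contained in $\{1,\ldots,T\}$. Let $\cO$ consist of the seed and all cells and rewards before the block. By the chain rule, the mutual information $I(\xi;\cO)$ is at most $T\kappa^{2k}/n^2$. Let $\cK$ be the set of queries $w$ with $\P(\xi_w=1|\cO)\notin[\frac14,\frac34]$. Independence of the bits and Pinsker's inequality give $I(\xi;\cO)\ge\sum_wI(\xi_w;\cO)\ge\E|\cK|/8$. By the choice of $k$,
\begin{equation}\label{eq:known}
\E|\cK|\le8(SA)^k/n^2 .
\end{equation}

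\textbf{Change of measure.}
Number the steps of the block $1,\ldots,n$. Let $\P_0$ be the law obtained by replacing the rewards in this block by independent fair coins. Up to the end of the block, $d\P/d\P_0\ge(1-2\beta)^n\ge\frac12$. Under $\P_0$, the memory coins of the block are independent of its mistakes. So the block contributes at least
\begin{equation}\label{eq:block}
\tfrac12\,\beta\kappa^k\;\P_0\big(\mbox{some }t\in\{k+1,\ldots,n\}\mbox{ is a mistake}\big)
\end{equation}
to \eqref{eq:lbreg}. Note also that under $\P_0$ and given $\cO$, the cells and actions of the block are independent of $\xi$.
\smallskip

\textbf{Obeying the rule spreads the windows.}
Let $a'_t:=a_t$ for $t\le k$, and $a'_t:=a'_{t-k}+x_t\bmod A$ for $t>k$. Let $w':=(x_{n-k},a'_{n-k},\ldots,a'_{n-1},x_n)$.

Condition on $\cO$, on the first $k$ steps of the block, and on $x_{n-k},\ldots,x_n$. The $k^2$ remaining cells fall into $k$ residue classes modulo $k$, each of size $k$. Each action in $w'$ is a constant plus the sum of the cells in one class, and different actions use different classes. So these actions are independent. By Fourier inversion, each takes any given value with probability at most $1/A+\varrho^k$. Hence, for every window $w$,
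\begin{equation}\label{eq:spread}
\P_0(w'=w\mid\cO)\le2S^{-k-1}A^{-k}\le(SA)^{-k}.
\end{equation}

\textbf{Counting mistakes.}
Let $Q$ be the event that the last $m$ cells of the block are $0$, that $x_{n-m}\ne0$, and that $x_1,\ldots,x_{n-m-1}$ contain no $m$ consecutive zeros. Since $2n\le S^m<2Sn$,
\[
\P_0(Q)\ge S^{-m}\cdot\tfrac12\cdot(1-nS^{-m})\ge\frac1{8Sn}.
\]
On $Q$, none of $w_{k+1},\ldots,w_{n-1}$ is a query, while $w'$ is one. If there is no mistake at $k+1,\ldots,n-1$, then $w_n=w'$. So on $Q$ the block contains a mistake after step $k$ whenever $a_n\ne\xi_{w'}$. Given $\cO$ and the cells and actions of the block, this has probability at least $\frac14$ if $w'\notin\cK$. By \eqref{eq:known} and \eqref{eq:spread}, the probability in \eqref{eq:block} is at least
\[
\frac14\big(\P_0(Q)-\P_0(w'\in\cK)\big)\ge\frac14\Big(\frac1{8Sn}-\frac8{n^2}\Big)\ge\frac1{64Sn}.
\]
There are at least $T/(2n)$ blocks, so $\E\,\Delta(\phi,T)\ge T\kappa^k/(1024Sn^3)$. Since $SA/\kappa^2=\kappa^{-(d+2)}$, the minimality of $k$ gives $\kappa^k\ge\kappa T^{-1/(d+2)}$. With $n\le\log^2T$ the theorem follows. \qed

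\appendix

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}

The optimality equation of the true MDP has a solution $v$ with span at most $D^\circ$~\cite{regal,jaorau}. In each cell $x$, choose a state $s_x$ that maximizes $v$, and an action $a_x$ that attains the maximum in the equation at $s_x$. Transition laws within a cell differ by at most $\epsilon/4$ in total variation. So for $s\in x$,
\[
\textstyle r(s,a_x)+\sum_zp(z|s,a_x)v(z)\ge\rho^*+v(s_x)-\epsilon(1+D^\circ/4).
\]
Since $v(s_x)\ge v(s)$, summing along a trajectory of the $\phi$-policy $x\mapsto a_x$ proves the first claim.

For the second, fix a cell $y$ and let $v(s)\in[0,D^\circ]$ be the minimal expected time to reach $y$ from $s$ in the true MDP. In each cell $x\ne y$, choose $s_x$ minimizing $v$, and let $a_x$ be optimal at $s_x$. For $s\in x$,
\[
\textstyle\sum_zp(z|s,a_x)v(z)\le v(s_x)-1+\epsilon D^\circ/4\le v(s)-\frac12 .
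\]
By optional stopping, the policy $x\mapsto a_x$ reaches $y$ in at most $2D^\circ$ expected steps. \qed

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}

For $0<\gamma<1$, let $V_\gamma(b)$ be the optimal $\gamma$-discounted value of $\phi$-policies from the belief $b$. It satisfies the discounted Bellman equation on beliefs. On each cell it is a supremum of linear functions with values in $[0,1/(1-\gamma)]$. So its Lipschitz constant $\Lambda$ within cells, with respect to total variation, is finite. Let $\Gamma:=\max V_\gamma-\min V_\gamma$.

From any belief, the cell on which $V_\gamma$ attains its maximum can be reached at a time $\sigma$ with $\E\sigma\le D$. The posterior at that time has value at least $\max V_\gamma-\Lambda$. Discounting costs at most $\E(1-\gamma^\sigma)/(1-\gamma)\le D$. Hence $\Gamma\le D+\Lambda$.

Now let $b,b'$ be beliefs on one cell, and run a deterministic optimal policy for $b$ from both of them for $j_0$ steps. Let $W$ be the resulting window. The expected rewards in these steps differ by at most $j_0\|b-b'\|$. After the first step, the two state distributions are at distance at most $\frac\eta2\|b-b'\|\le\theta\|b-b'\|$, and hence so are the two laws of $W$. With Lemma~\ref{lem:forget}(b),
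\begin{align*}
V_\gamma(b)-V_\gamma(b')\le{}&j_0\|b-b'\|+\E_b\big|V_\gamma(\tau(b,W))-V_\gamma(\tau(b',W))\big|\\
&+\big|\E_bV_\gamma(\tau(b',W))-\E_{b'}V_\gamma(\tau(b',W))\big|\\
\le{}&\big(j_0+\theta^{j_0}\Lambda+\theta\Gamma\big)\|b-b'\| .
\end{align*}
Thus $\Lambda\le j_0+\theta^{j_0}\Lambda+\theta(D+\Lambda)$. By the choice of $j_0$ we get $\Lambda\le2(D+j_0)/(1-\theta)$, and so $\Gamma\le H_\phi$.

By the Arzel\`a--Ascoli theorem, along a sequence $\gamma\to1$ the functions $V_\gamma-\min V_\gamma$ converge uniformly to some $V$, and $(1-\gamma)\min V_\gamma$ converges to some $\rho$. The limit of the Bellman equation is \eqref{eq:opt} with $\rho$ in place of $\rho^*_\phi$. Summing it shows that from any belief, every $\phi$-policy earns at most $n\rho+H_\phi$ in $n$ steps in expectation, while the maximizing policy earns at least $n\rho-H_\phi$. Therefore $\rho=\rho^*_\phi$. \qed

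\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Fix a pair $(w,a)$. Let $\psi$ be either the reward of a sample or the indicator that its next cell lies in a given set. There are $2^S+1$ such choices. Write $\what\psi$ for the empirical mean over the $N=N(w,a)$ samples, and $\psi(b)$ for the mean of $\psi$ when $a$ is played from the belief $b$. The function $\psi(b)$ is linear and $1$-Lipschitz. It suffices to show $|\what\psi-\psi(b)|\le c(w,a)+e(b,w)$. We may assume $N>\iota$, as otherwise $c(w,a)=1$.
\smallskip

\textbf{Plain learners.}
By ($*$) and Hoeffding's lemma, Lemma~\ref{lem:tail}(b) applies with either sign to the differences between the sampled values of $\psi$ and $\psi(b_t)$. So $\what\psi$ is within $\sqrt{k\ell/N}\le c(w,a)$ of the average of $\psi(b_t)$ over the samples. Each $b_t=\tau(s_{t-k},w)$ is within $e(b,w)$ of $b$, which gives the claim. The total failure probability is at most $2J(2^S+1)\cdot4kTe^{-\ell}\le3\delta/4$.
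\smallskip

\textbf{Probing learners.}
Let $z_j$ be the true state in which the $j$-th probe starts. Given the past, this probe samples $(w,a)$ with probability $\pi_j:=A^{-k-1}q(w|z_j)$ if $z_j\in x^0$, and with probability $\pi_j:=0$ otherwise. Its contribution to $N\what\psi$ has conditional mean $\pi_j\psi(\tau(z_j,w))$. Put $\Pi:=\sum_j\pi_j$ and $\bar b:=\tau(\mu_{x^0},w)$. By Bayes' formula, these conditional means sum to $\Pi\psi(\bar b)$.

Apply Lemma~\ref{lem:tail}(a) to each $\psi$, including $\psi=1$, with $\nu=\frac12$ and with $\nu=\sqrt{\ell/n}$ for all integers $\iota<n\le T$. The total failure probability is at most $2J(2^S+1)Te^{-\ell}\le3\delta/4$. The choice $\nu=\frac12$ gives $\Pi\le2N+4\ell\le3N$. The choice $n=N$ then shows that $|N-\Pi|$ and $|N\what\psi-\Pi\psi(\bar b)|$ are both at most $4\sqrt{\ell N}$. Hence $|\what\psi-\psi(\bar b)|\le8\sqrt{\ell/N}\le c(w,a)$. As $\|b-\bar b\|=e(b,w)$, the claim follows. \qed

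\section{Proof of Proposition~\ref{prop:adapt}}\label{app:adapt}

Let $B=T^{1/2+o(1)}$ bound the algorithm's expected regret for $\kappa(\phi)=0$. Let $k$ be the least integer with $(A/\kappa)^k\ge B\log^4T$. Then $k=O(\log T)$ and $\kappa^k=T^{-1/(2d_0+2)+o(1)}$. Put $\beta:=1/(16k)$ and $g:=\beta\kappa^k/2$.

In the environment $M_0$, the true state is the cell and is drawn uniformly at each step, so that $\kappa(\phi)=0$. Each observation also contains an independent fair bit. Rewards are Bernoulli, with mean $\frac12$ for action $0$ and $\frac12-g$ for the other actions.

For a nonzero word $\xi\in\cA^k$, the environment $M_\xi$ has the transitions and observations of Section~\ref{sec:lower}, with a random key. Its mean rewards are those of $M_0$, increased by $\beta$ in the states of length $k$ whose actions form a cyclic shift of $\xi$. Repeating $\xi$ shows that $\rho^*_\phi\ge\frac12+g$ in $M_\xi$.

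Let $U$ count the steps up to $T$ at which the previous $k$ actions form a cyclic shift of $\xi$. In $M_0$, the algorithm takes at most $B/g$ nonzero actions in expectation. Each of them lies in at most $k$ windows, and each window matches at most $k$ words. So some $\xi\ne0$ satisfies
\[
\E_0U\le\frac{k^2B}{g(A^k-1)}\le\frac{64k^3}{\kappa^{2k}\log^4T}=o(\kappa^{-2k})=o(T).
\]
The argument for \eqref{eq:post} applies to $M_\xi$. Hence, given the observed past, the mean reward in $M_\xi$ exceeds that in $M_0$ by at most $4g$ at the steps counted by $U$, and equals it at all other steps. The Kullback--Leibler divergence between the laws of the history in $M_0$ and $M_\xi$ is therefore $O(g^2\E_0U)=o(1)$. By Pinsker's inequality, $\E_\xi U=o(T)$.

The expected total reward in $M_\xi$ is thus at most $T/2+4g\,\E_\xi U=T/2+o(gT)$. So for some key the expected regret is at least $(1-o(1))gT=T^{(2d_0+1)/(2d_0+2)-o(1)}$. \qed

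\end{document}
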